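# Pacing Gives a Constant Price of Anarchy in Dynamic Selfish Routing with Monotone FIFO Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

When flow needs time to cross a network, a central planner can stagger it, whereas selfish users all hurry at once. Anshelevich and Ukkusuri showed that this makes the price of anarchy unbounded for history-dependent delays obeying FIFO (first-in first-out). They asked how equilibria can be steered toward the optimum, and how good equilibria can be found when there are many sources.

We answer both questions for a continuous-time, finite-capacity version of their model, under one more assumption: extra inflow never lowers the outflow rate of a link. Point queues and kinematic wave links satisfy it. All users are present at time 0, choose their own routes, and minimize their arrival times. We use two pacing rules, which involve no tolls and no optimization: a *gate* at each source, and a *ratchet* that keeps the delay of a link from falling until it is reset. With both rules, equilibria exist in every multi-source multi-sink network, and each has total delay at most 27 times the optimum. Gates alone give the factor $9e/(e-1)$ when there is a common source or a common sink. With one source and one sink they give $e/(e-1)$ for every quantile of the arrival times at once. We also show that the extra assumption cannot be dropped, and that with many sources no release schedule alone gives a constant factor for the makespan.

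## 1 Introduction

In dynamic selfish routing, the delay of a user on a link depends on the traffic that entered before it. Anshelevich and Ukkusuri [1] proposed to study such games without fixing a traffic model: a delay may be any monotone function of the history of the link that obeys FIFO. They found that equilibria can cost $\Omega(n)$ times the optimum on $n$ nodes, because the optimum staggers the flow. Their paper closes by asking for good equilibria in multi-source networks, and for ways of influencing equilibria so that they approach the optimum.

A hurricane evacuation, their motivating example, shows what kind of influence is wanted. An authority can hope to control when people leave. It cannot dictate their routes, and it has no exact model of the roads. We therefore look for rules that leave route choice free and do not depend on the link dynamics.

Our main rule is the following: *a user who has waited for time $\theta$ may leave if its trip will take at most $(e-1)\theta$.* For one source and one sink, we show that this brings every equilibrium within a factor $e/(e-1)\approx1.58$ of the optimum. For arbitrary sources and sinks, we restart the rule at geometrically spaced times, and between restarts we do not let the delay of a link fall. The price of anarchy for total delay is then at most 27. These bounds hold for flow that enters at bounded rates, on all finite-capacity FIFO links whose delay and outflow are both monotone in the inflow. Section 2 gives the exact assumptions.

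The proofs rest on one inequality. A link can build up a delay $d$ only by spreading its traffic out in time. We show that the spreading, measured by entropy, is at least the amount of flow that a planner could send through the link in time $d$. Entropy adds up along paths, and the gate allows one unit of it per released user. So if the network is congested enough to keep a gate shut, then it is already serving a number of users comparable to what the planner could serve.

**Background and Related Work** We review the closest results, and then the origins of our techniques.

*Equilibria with point queues:* Most of the theory concerns Vickrey's point queue [25] with one source and one sink. For constant inflow, the structure, existence and uniqueness of equilibria are understood [8, 20, 23], and each phase can be computed in strongly polynomial time [7]. Existence is also known for general FIFO links [22].

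*Bounds under intervention:* Two results for single-commodity point queue networks are closest to ours. Bhaskar, Fleischer and Anshelevich [2] compute an optimal flow and reduce all capacities to fit it. They obtain $e/(e-1)$ for the makespan and $2e/(e-1)$ for total delay. Correa, Cristi and Oosterwijk [9] obtain $e/(e-1)$ for the makespan by reducing only the inflow rate, again to that of an optimal flow. They could remove the intervention under a monotonicity conjecture, which has since been disproved (see the account in [11]). With spillback the price of anarchy is unbounded [19]. Our single-commodity theorem halves the total delay factor of [2] and needs no optimal flow. We know of no published constant bound of this kind for general multi-commodity networks, even with point queues, or for kinematic wave links, even with one commodity.

*Tolls and coordination mechanisms:* Time-varying tolls computed for the instance can support an optimum with one source and one sink [14, 16], but not always with several [16]. Ratchets are a coordination mechanism. Such mechanisms have been studied for static flows [6], and for atomic jobs routed over time [3, 18]. In uncontrolled static routing, no bound on the price of anarchy holds uniformly over latency functions [24].

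*Techniques:* For point queues, bounding the growth of queues along a path by a logarithm goes back to [2]. Bramson [4] used entropy to analyze FIFO fluid networks. Comparing a solution with constant states is Kružkov's method [21], and its link to order-preserving maps is due to Crandall and Tartar [10]. We also use cuts over time [13], geometric rounds as in scheduling [17], and variational inequalities for existence [8, 15]. The linear relation between departure and arrival times that our gate creates is familiar from Vickrey's morning commute [25].

## 2 Model and Our Results

We are given a directed graph $G=(N,A)$ and $k$ commodities. Commodity $i$ is a mass $q_i>0$ of infinitesimal users, who are at a source $s_i$ at time 0 and want to reach a sink $z_i\ne s_i$. Let $Q=\sum_i q_i$, and let $\mathcal P_i\neq\emptyset$ be the set of simple $s_i$–$z_i$ paths. We discard nodes that lie on no walk from a source to its sink. The cost of a user is its arrival time, so waiting at the source counts. The *total delay* is the integral of the arrival times over all users, and the *makespan* is the last arrival time. Throughout, $e$ is Euler's number, $\log$ is the natural logarithm, and $0\log0=0$.

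**Links** An *inflow* is a bounded measurable function $u\ge0$ on $\mathbb R$ that vanishes before some time. A link assigns to each inflow an exit time $T[u](t)$ for every entry time $t$. The *delay* is $d[u](t)=T[u](t)-t$. The *outflow* is the image of the measure $u(t)\,dt$ under $T[u]$. A *monotone FIFO link* satisfies the following.

- **(A1) History dependence.** $T[u](t)$ depends only on the inflow before $t$. Shifting $u$ in time shifts $d[u]$ by the same amount.
- **(A2) FIFO.** $T[u]$ is continuous and nondecreasing.
- **(A3) Regularity.** We have $d[u]\ge d[0]=\tau>0$, and the outflow has a density $v[u]\le\nu$. Here the free-flow time $\tau$ and the capacity $\nu<\infty$ are constants of the link. If uniformly bounded inflows $u_n$ have a common bounded support, and their cumulative flows converge uniformly to that of $u$, then $T[u_n]\to T[u]$ pointwise.
- **(A4) Monotone delay.** If $u\le u'$, then $T[u]\le T[u']$.
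- **(A5) Monotone outflow.** If $u\le u'$, then $v[u]\le v[u']$ almost everywhere.

Different links may follow different models. Conditions (A1)–(A4) are a continuous-time form of the assumptions of [1]. Note that [1] lets a positive mass enter a link at a single instant, whereas our flows have bounded rates. Condition (A5) is the additional assumption. It excludes links whose throughput collapses under load.

We write $U$ and $V$ for cumulative inflow and outflow. Since the outflow has no atoms, FIFO gives
$$V(T(t))=U(t)\quad\text{for all }t. \tag{1}$$

**The Optimum** The *throughput curve* of a link is
$$K(d)=\sup\{V[u](d): u\text{ vanishes before time }0\}.$$
It is the most flow that can cross the empty link within time $d$, and it is zero for $d\le\tau$.

A *plan* gives each user a path, together with successive nonnegative entry and exit times for its links. Waiting at nodes is allowed. The only constraint is that, in any time interval of length $d$, at most $K_a(d)$ users both enter and leave link $a$. Every flow that obeys the link models is a plan: by (A4), deleting the flow that entered before the interval only speeds up the rest, and cycles can be replaced by waiting. We compare equilibria with all plans, and hence with the centralized optimum.

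**Gates and Ratchets** Time is divided into *rounds*. Each round starts with an empty network and has its own clock, starting at 0. In a round of length $\Theta$, users are released during $[0,D]$, where $D=\Theta/e$.

Let $h_P(\theta)$ be the rate of release into path $P$, and let $r_i=\sum_{P\in\mathcal P_i}h_P$. The total $\int r_i$ is at most the mass of commodity $i$ left from earlier rounds. We also require $r_i\le R$, for a large constant $R$ that serves only to keep rates finite. Commodity $i$ is *waiting* at $\theta$ if a positive mass of it has not been released by then.

Let $\ell_P(\theta)$ be the arrival time along $P$ for a release at $\theta$, obtained by composing exit times. Let $\ell_i=\min_{P\in\mathcal P_i}\ell_P$. A *gated equilibrium* satisfies the following in every round, for all $i$ and almost all $\theta\in[0,D]$.

- **(G1)** If $P\in\mathcal P_i$ and $h_P(\theta)>0$, then $\ell_P(\theta)=\ell_i(\theta)\le e\theta$.
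- **(G2)** If $i$ is waiting at $\theta$ and $\ell_i(\theta)<e\theta$, then $r_i(\theta)=R$.

Thus users take fastest routes, and each source lets them go as soon as they can meet the deadline $e\theta$. In particular, a gated equilibrium is an ordinary dynamic equilibrium for the release times that it produces. The gate uses only the foresight about travel times that users have in any dynamic equilibrium, and compliance can be checked on arrival. Every released user arrives by $eD=\Theta$, so the next round does start empty.

A link with a *ratchet* holds users at its exit, so that nobody crosses faster than was possible earlier in the round. Its delay and exit time become
$$\bar d(t)=\max_{0\le\sigma\le t}d(\sigma),\qquad \bar T(t)=t+\bar d(t),$$
with $\bar d=\tau$ before time 0. This preserves FIFO and uses only the link's own past. All holding stops at the end of the round.

By Lemma 3.1(b) below, earlier rounds do not affect the current one. A deviating user who is still traveling when the round ends cannot gain. We may therefore analyze each round in isolation.

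**Our Results** Gated equilibria always exist (Theorem 4.1). For monotone FIFO links, a large enough $R$, and a short enough first round when there are several, every gated equilibrium satisfies the following bounds.

| Network | Rules | Objective | Factor | Theorem |
|---|---|---|---|---|
| one source, one sink | gate | every quantile of arrival time | $e/(e-1)$ | 4.5 |
| common source or common sink | gates | total delay | $9e/(e-1)$ | 4.7 |
| arbitrary | gates and ratchets | total delay | $27$ | 4.7 |

Section 5 shows that these bounds fail without (A5). It also shows that with $k$ sources, control of release times alone can lose a factor $\Omega(\sqrt k)$ in makespan. Section 6 gives some extensions.

## 3 Entropy of Monotone FIFO Links

In this section we consider a single link. The *stream* of rate $\rho>0$ is the inflow $u_\rho=\rho\mathbf 1_{[0,\infty)}$. We denote its outflow by $v_\rho$ and its cumulative outflow by $V_\rho$.

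**Lemma 3.1** *(a) The delay of a stream is nondecreasing in time, and $v_\rho\le\rho$. Moreover, $K=\lim_{\rho\to\infty}V_\rho$, and $K$ is convex, nondecreasing and $\nu$-Lipschitz.*

*(b) If all of $u_1$ has left the link by time $t_0$, and $u_2$ vanishes before $t_0$, then $T[u_1+u_2]=T[u_2]$ on $[t_0,\infty)$.*

PROOF: (a) Starting a stream earlier only adds flow. By (A1), (A4) and (A5), both its delay and its outflow rate are therefore nondecreasing in time. The first fact means that $T[u_\rho]$ does not shrink distances, so $v_\rho\le\rho$. The second means that $V_\rho$ is convex. Every inflow that vanishes before 0 lies below a stream. By (A5), $K$ is thus the increasing limit of the convex $\nu$-Lipschitz functions $V_\rho$.

(b) By (A1) we may assume that $u_2$ vanishes after some time $t_1$. On $[t_0,\infty)$, the outflow $v[u_1+u_2]$ is at least $v[u_2]$ and has the same mass, so the two are equal. By (1), both exit time functions solve $V[u_2](T(t))=U_2(t)$. If $u_2>0$ on $[t_0,t_1]$, this equation determines $T(t)$ for all but countably many $t$ in that interval, and continuity gives the rest. In general, add $\varepsilon\mathbf 1_{[t_0,t_1]}$ to $u_2$ and let $\varepsilon\to0$ using (A3). ■

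For an inflow of bounded support, define the *entropy gain*
$$S[u]=\int u\log u\,dt-\int v\log v\,dt .$$
For almost every user, with entry time $t$, the derivative $T'(t)$ exists and $U'(t)=u(t)>0$. Also $V'(T(t))=v(T(t))>0$, because exit times have density $v$. Differentiating (1) gives $T'(t)=u(t)/v(T(t))\in(0,\infty)$. Hence
$$S[u]=\int u(t)\log T'(t)\,dt, \tag{2}$$
and this integral converges absolutely.

The exit time $\bar T$ of a link with a ratchet does not shrink distances, so its outflow also has a bounded density. Thus (1) and (2) hold for it too. We write $\bar S[u]$ for its entropy gain.

The next lemma is the inequality announced in the introduction.

**Lemma 3.2** *If $u$ vanishes after time $t$, then $S[u]\ge K(d[u](t))$.*

PROOF: Shift time so that $u$ vanishes outside $[0,t]$, and let $d=d[u](t)$. Then $v=v[u]$ vanishes after $t+d$. Let $L(\rho)\in(0,\infty]$ be the limiting delay of the stream of rate $\rho$. It is nondecreasing in $\rho$ by (A4). Define
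$$\Delta(\rho)=\int(u-\rho)^+-\int(v-\rho)^+=\int\min(v,\rho)-\int\min(u,\rho).$$
For $0\le x\le b$ we have $\int_0^b\min(x,\rho)\,d\rho/\rho=x(1+\log b)-x\log x$. Since $u$ and $v$ are bounded and have equal mass, it follows that
$$S[u]=\int_0^\infty\Delta(\rho)\,\frac{d\rho}{\rho}. \tag{3}$$

We bound $\Delta$ in two ways. First, by (A5) the outflow of $\min(u,\rho)$ is at most $v$ and at most $v_\rho\le\rho$. Comparing masses gives $\Delta(\rho)\ge0$.

Second, consider the inflow $u'=\max(u,u_\rho)$. By (A4), $T[u'](t)\ge t+d$. By (A5),
$$v[u']\ge\max(v,v_\rho)\ge v_\rho+(v-\rho)^+.$$
Using (1), we get
$$\rho t+\int(u-\rho)^+=V[u']\big(T[u'](t)\big)\ge V_\rho(t+d)+\int(v-\rho)^+ .$$
No user of the stream is delayed by more than $L(\rho)$, so $V_\rho(t+d)\ge\rho(t+d-L(\rho))$. Thus $\Delta(\rho)\ge\rho(d-L(\rho))$. With the first bound and (3), this gives
$$S[u]\ge\int_0^\infty(d-L(\rho))^+\,d\rho. \tag{4}$$

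It remains to show that the right side of (4) is at least $K(d)$. Let $f$ be any inflow that vanishes before 0, and let $f'=f+\rho\mathbf 1_{[-b,0)}$. Under $f'$, all flow that leaves before time $T[f'](0)=d[u_\rho](b)$ entered before time 0. By (A1) this flow moves as in a stream, so it leaves at rate at most $\rho$. Using (A5) and letting $b\to\infty$, we find that $v[f]\le\rho$ almost everywhere on $[0,L(\rho))$.

Apply this to all rational $\rho$. For almost every $\sigma\ge 0$,
$$v[f](\sigma)\le\inf\{\rho:L(\rho)>\sigma\}=\big|\{\rho>0:L(\rho)\le\sigma\}\big|,$$
where $|\cdot|$ is Lebesgue measure. Integrating over $\sigma\in[0,d]$ bounds $V[f](d)$ by the right side of (4). ■

Lemma 3.2 accounts only for the delay at the end of the inflow. A delay that rises and then slowly falls can give back most of its entropy. A ratchet prevents this, and so lets us account for the largest delay.

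**Lemma 3.3** *If $u$ has bounded support in $[0,\infty)$, then $\bar S[u]\ge K(\bar d(t))$ for every $t\ge0$.*

PROOF: Let $T$ and $d$ refer to the link without its ratchet. Fix $t<t'$, and replace the inflow after $t'$ by the constant rate $\rho$. This does not change $T$ up to time $t'$. The new inflow lies above a stream started at $t'$. By (1) and (A5),
$$U(t')-U(t)\ge V_\rho(T(t')-t')-V_\rho(T(t)-t').$$
Letting $\rho\to\infty$ gives
$$U(t')-U(t)\ge K(d(t'))-K\big(d(t)-(t'-t)\big). \tag{5}$$

By (5), the function $K(d(t))$ increases no faster than $U$. By FIFO, it decreases at rate at most $\nu$. So it is Lipschitz, and so is its running maximum $\kappa(t)=K(\bar d(t))$. Also $\kappa(0)=K(\tau)=0$. By (2), it suffices to prove that almost everywhere
$$u\log(1+\bar d\,')\ge\kappa'. \tag{6}$$

Take $t>0$ at which $d$, $\bar d$ and $\kappa$ are differentiable and $U'=u$. The left side of (6) is nonnegative, so assume $\kappa'(t)>0$. Then $\delta=\bar d\,'(t)>0$. We must have $d(t)=\bar d(t)$, since otherwise $\bar d$ is constant near $t$. As $d\le\bar d$, it follows that $d'(t)=\delta$.

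Because $\kappa=K\circ\bar d$ is differentiable at $t$ and $\delta>0$, the two one-sided derivatives of $K$ at $d(t)$ have a common value $p$, and $\kappa'(t)=p\delta$. Dividing (5) by $t'-t$ and letting $t'\downarrow t$ gives $u(t)\ge p(1+\delta)$. Therefore
$$u(t)\log(1+\delta)\ge p(1+\delta)\log(1+\delta)\ge p\delta,$$
which is (6). ■

### 3.1 Concrete Models Satisfying the Assumptions

Let $g$ be a continuous concave function on $[0,\infty)$, with $g(0)=\tau>0$ and slope at least $1/\nu$. As in [1], think of $g(x)$ as the time that $x$ units need to cross the empty link. Define
$$T[u](t)=\max_{\sigma\le t}\big\{\sigma+g(U(t)-U(\sigma))\big\}. \tag{7}$$
The choice $g(x)=\tau+x/\nu$ is the point queue. In general, (7) is the Lax–Hopf formula for the kinematic wave (Lighthill–Whitham–Richards) model, with a concave flux and a queue at the entrance; see [5].

**Proposition 3.4** *Every link of the form (7) satisfies (A1)–(A5).*

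PROOF: Everything except the capacity bound and (A5) is immediate from (7). Let $J$ equal $g^{-1}$ on $[\tau,\infty)$ and zero elsewhere. It is convex and $\nu$-Lipschitz. We have $T(t)\le y$ exactly when $t\le y-\tau$ and $U(t)\le U(\sigma)+J(y-\sigma)$ for all $\sigma$. Hence
$$V(y)=\min_{\sigma\in\mathbb R}\{U(\sigma)+J(y-\sigma)\},$$
which is $\nu$-Lipschitz.

Now let $u\le\tilde u$ and $y_1<y_2$. For (A5) we need
$$\tilde V(y_1)+V(y_2)\le V(y_1)+\tilde V(y_2).$$
Let $\sigma_1$ attain the minimum for $V(y_1)$, and let $\sigma_2$ attain it for $\tilde V(y_2)$. If $\sigma_1\le\sigma_2$, use $\sigma_1$ in $\tilde V(y_1)$ and $\sigma_2$ in $V(y_2)$. The inequality follows because $\tilde U-U$ is nondecreasing. If $\sigma_1>\sigma_2$, use $\sigma_2$ in $\tilde V(y_1)$ and $\sigma_1$ in $V(y_2)$. It then follows because, by convexity,
$$J(y_1-\sigma_2)+J(y_2-\sigma_1)\le J(y_1-\sigma_1)+J(y_2-\sigma_2).\qquad■$$

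## 4 The Quality of Gated Equilibria

Throughout this section all links are monotone FIFO links. Either every link has a ratchet or none does. Without ratchets we assume $R>e\sum_a\nu_a$.

**Theorem 4.1** *Every round has a gated equilibrium, with or without ratchets.*

The proof is a fixed point argument, which we give in Appendix A.

Fix a round and a gated equilibrium. Let $m(\theta)$ be the mass released in this round by time $\theta$. Let $T_a$ be the exit time function of link $a$, including its ratchet if it has one. The *stretch* of a user on $a$ is the value of $T_a'$ at its entry time. As noted before (2), all stretches of almost every user exist and are positive.

**Lemma 4.2** *Let $\theta\le D$. Sum the logarithms of each user's stretches along its path, and integrate over the users released by time $\theta$. The result is at most $m(\theta)$.*

PROOF: By the chain rule, the stretches of a user released into $P\in\mathcal P_i$ at time $\sigma$ multiply to $\ell_P'(\sigma)$. We have $\ell_P\ge\ell_i$ everywhere, with equality at $\sigma$ by (G1). The function $\ell_i$ is monotone, so $\ell_P'(\sigma)=\ell_i'(\sigma)$ for almost every user. It therefore suffices to show that $\int_0^\theta r_i\log\ell_i'\le\int_0^\theta r_i$ for each $i$.

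Only times at which $i$ is waiting contribute. Where $\ell_i(\sigma)>e\sigma$, we have $r_i=0$. Where $\ell_i(\sigma)=e\sigma$, we have $\log \ell_i'=1$ almost everywhere.

Up to endpoints, the remaining times form disjoint open intervals $(b,c)$, on which $r_i=R$ by (G2). Since $\ell_i$ is continuous and $\ell_i(0)>0$, each such interval has $\ell_i(b)=eb$ and $\ell_i(c)\le ec$. By Jensen's inequality,
$$\int_b^cR\log\ell_i'\le R(c-b)\log\frac{\ell_i(c)-\ell_i(b)}{c-b}\le R(c-b).\qquad■$$

**Lemma 4.3** *Suppose $i$ is waiting at $\theta\le D$. Then $\ell_i(b)\ge eb$ for some $b\ge0$ with $\theta-Q/R\le b\le\theta$. Without ratchets, $\ell_i(\theta)\ge e\theta$.*

PROOF: Let $b$ be the last time in $[0,\theta]$ with $\ell_i(b)\ge eb$. By (G2), a mass $R(\theta-b)\le Q$ of commodity $i$ is released during $(b,\theta)$. It arrives during $[eb,e\theta]$. Without ratchets, at most $e(\theta-b)\sum_a\nu_a$ can arrive in that interval, which forces $b=\theta$. ■

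**A Common Source or a Common Sink** In these networks, one cut over time separates the released flow from all later flow. We apply Lemma 3.2 along this cut.

**Lemma 4.4** *Suppose there are no ratchets. Assume that either all commodities share a source and $\theta\le D$, or all share a sink and $\theta=D$. Let $I$ be the set of commodities waiting at $\theta$. Then every plan delivers at most $m(\theta)$ users of the commodities in $I$ by time $(e-1)\theta$.*

PROOF: We construct node labels $\pi$ with three properties.

1. $\pi_{s_i}\le\theta$ and $\pi_{z_i}\ge e\theta$ for $i\in I$.
2. $T_a(\pi_x)\ge\pi_y$ for every link $a=(x,y)$.
3. Up to a null set, the users who enter $a=(x,y)$ before $\pi_x$ are exactly those users of $a$ who were released by $\theta$.

We use the fact that, by FIFO, removing a cycle from a walk never delays its arrival.

For a common source, let $\lambda_x(\sigma)$ be the earliest possible arrival at $x$ after a release at $\sigma$. Set $\pi_x=\lambda_x(\theta)$. Property 1 follows from Lemma 4.3, and property 2 from the definition.

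For property 3, we claim that almost every user released at $\sigma$ reaches each node $x$ of its path at time $\lambda_x(\sigma)$. The arrival time along the rest of its path is a nondecreasing function of the time at $x$. This function has positive derivative at the user's actual time. Reaching $x$ earlier would thus give a strictly earlier arrival at the sink, contrary to (G1). This proves the claim. Users released by $\theta$ therefore reach $x$ by $\pi_x$, and later users reach it no earlier than $\pi_x$. A single instant carries no mass, so property 3 holds.

For a common sink, let $\lambda_x(t)$ be the earliest possible arrival at the sink when leaving $x$ at time $t$. It is continuous, nondecreasing, and unbounded in both directions. Set
$$\pi_x=\min\{t:\lambda_x(t)\ge eD\}.$$
Property 1 again follows from Lemma 4.3. Property 2 holds because $\lambda_y(T_a(\pi_x))\ge\lambda_x(\pi_x)$. Almost every user arrives strictly before $eD$, and so passes each node $x$ of its path before $\pi_x$. This is property 3.

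Now cut off the inflow of each link $a=(x,y)$ at time $\pi_x$. By (A1), this does not change $T_a$ up to that time. Lemma 3.2 and property 2 give the first inequality below. Property 3 and Lemma 4.2 give the second.
$$\sum_{a=(x,y)}K_a(\pi_y-\pi_x)\le\sum_{a=(x,y)}\int_{-\infty}^{\pi_x}u_a\log T_a'\le m(\theta). \tag{8}$$

Finally, take a plan and postpone it by $\theta$. A user of $i\in I$ who was delivered by $(e-1)\theta$ now starts no earlier than $\pi_{s_i}$ and arrives no later than $\pi_{z_i}$. Consider the first link $a=(x,y)$ of its path that it leaves by time $\pi_y$. It entered this link no earlier than $\pi_x$. At most $K_a(\pi_y-\pi_x)$ users do this on link $a$, so (8) completes the proof. ■

With a single commodity, we use one round and let it run until everyone has been released.

**Theorem 4.5** *Consider one source and one sink, monotone FIFO links, no ratchets, and $R>e\sum_a\nu_a$. A sufficiently long round releases all users. In every gated equilibrium of such a round, and for every $t\ge 0$, at least as many users arrive by time $\frac{e}{e-1}t$ as any plan delivers by time $t$. In particular, total delay and makespan are both within a factor $e/(e-1)$ of optimal.*

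PROOF: Let $C$ be the makespan of some plan, and let $D\ge C/(e-1)$. If users were waiting at $D$, Lemma 4.4 would give $Q\le m(D)<Q$. So everyone is released.

Now let $\theta=t/(e-1)$. Everyone released by $\theta$ arrives by $e\theta=\frac{e}{e-1}t$. Either these are all the users, or Lemma 4.4 shows that they are at least as many as any plan delivers by $t$. ■

The factor is exact for this rule. On a single point queue with $\tau=1$ and large capacity, the optimum delivers everyone at about time 1, while the gate lets nobody arrive before $e/(e-1)$.

**Arbitrary Sources and Sinks** With several sources and sinks there need not be a common cut, since different commodities can meet the links in incompatible orders. Ratchets let us replace the cut by a single length for each link.

**Lemma 4.6** *Suppose all links have ratchets and $R\ge100Q/D$. Let $I$ be the set of commodities waiting at $D$. Then every plan delivers at most $\frac23m(D)$ users of the commodities in $I$ by time $\Theta/4$.*

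PROOF: Let $\delta_a>0$ be the value of $\bar d_a$ at time $\max_P\ell_P(D)$. By Lemma 3.3, equation (2) and Lemma 4.2,
$$\sum_aK_a(\delta_a)\le m(D). \tag{9}$$
For $i\in I$, Lemma 4.3 gives $b\in[0.99D,D]$ with $\ell_i(b)\ge eb$. Thus every $P\in\mathcal P_i$ satisfies
$$\sum_{a\in P}\delta_a\ge\ell_P(b)-b\ge0.99\,(1-1/e)\,\Theta\ge\tfrac58\Theta .$$

Fix a plan. Let $X$ be the set of users of $I$ that it delivers by $\Theta/4$, and let $\mu$ be their mass. If such a user spends time $t$ on link $a$, call $(\delta_a-t)^+$ its *saving* on $a$. The savings of each user in $X$ add up to at least $\frac58\Theta-\frac14\Theta=\frac38\Theta$.

We now bound the total saving on one link $a$. The saving of a user is the measure of the set of $\sigma$ for which its crossing lies inside $[\sigma,\sigma+\delta_a]$. Let $\omega(\sigma)$ be the length of $[\sigma,\sigma+\delta_a]\cap[0,\Theta/4]$. For fixed $\sigma$, the mass of users of $X$ who cross inside this window is at most
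$$K_a(\omega(\sigma))\le\frac{\omega(\sigma)}{\delta_a}K_a(\delta_a),$$
by convexity of $K_a$. Since $\int\omega(\sigma)\,d\sigma=\delta_a\Theta/4$, the total saving on $a$ is at most $\frac14\Theta K_a(\delta_a)$.

Summing over links and using (9) gives $\frac38\Theta\mu\le\frac14\Theta\, m(D)$. ■

We can now prove the main result. Let round $j=0,1,2,\dots$ have length $\Theta_j=(3/2)^j\Theta_0$, where $0<\Theta_0\le\min_a\tau_a$.

**Theorem 4.7** *Consider a network of monotone FIFO links with these rounds. Let $R>e\sum_a\nu_a$ and $R\ge100eQ/\Theta_0$.*

*(a) With ratchets, and for arbitrary sources and sinks, every gated equilibrium has total delay at most $27$ times that of any plan.*

*(b) Without ratchets, if there is a common source or a common sink, the same holds with the factor $9e/(e-1)<14.3$.*

*In both cases all users are delivered in finitely many rounds.*

PROOF: Let $(\alpha,\eta)=(\frac14,\frac23)$ in case (a), and $(\alpha,\eta)=(1-\frac1e,1)$ in case (b). Let $m_j$ be the mass released in round $j$. Let $W_j$ be the mass still waiting after that round, and $I_j$ the set of commodities to which this mass belongs. By Lemma 4.6 or Lemma 4.4, every plan delivers at most $\eta m_j$ users of $I_j$ by time $\alpha\Theta_j$.

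Apply this first to a plan of finite makespan. For all large $j$, either $I_j$ is empty or $\eta m_j\ge\min_iq_i$. So only finitely many rounds are needed.

Now fix any plan. Let $Z^*$ be its total delay, and let $W^*(t)$ be the mass that it has not delivered by time $t$. The commodities in $I_j$ have total demand at least $W_j$, so
$$W_j\le W^*(\alpha\Theta_j)+\eta m_j. \tag{10}$$
Let $Y=\sum_j\Theta_jm_j$. Summation by parts and (10) give
$$Y=\Theta_0Q+\tfrac12\sum_j\Theta_jW_j\le\Theta_0Q+\tfrac12\sum_j\Theta_jW^*(\alpha\Theta_j)+\tfrac\eta2Y. \tag{11}$$

Consider a user whom the plan delivers at time $C$. Since $K_a(\tau_a)=0$, almost every user has $C\ge\Theta_0>\alpha\Theta_0$. Let $J$ be the last index with $\alpha\Theta_J<C$. This user's contribution to the first two terms on the right of (11) is
$$\Theta_0+\tfrac12\sum_{j\le J}\Theta_j=\Theta_{J+1}<\frac{3C}{2\alpha}.$$
Hence $(1-\eta/2)Y\le\frac{3}{2\alpha}Z^*$.

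Round $j$ ends before time $3\Theta_j$, and its users have arrived by then. The total delay of the equilibrium is therefore at most
$$3Y\le\frac{9}{\alpha(2-\eta)}\,Z^*.$$
The factor equals $27$ in case (a) and $9e/(e-1)$ in case (b). ■

## 5 Lower Bounds

We now give two limits on what pacing can achieve. Both apply to *every* release schedule with bounded rates, even one designed with full knowledge of the instance. An equilibrium for a schedule is a flow in which almost every user takes a fastest route for its release time.

**Monotone Outflow Cannot Be Dropped** The first example uses links that break down once they are overloaded. Selfish users start on a slower link only after they have broken all faster ones.

Take $n\ge4$ parallel links and a demand of $n$. Link $j$ has free-flow time $\tau_j=1+j/n$ and exit time $T(t)=t+\tau_j+x(t)+y(t)$, where
$$x(t)=\max_{\sigma\le t}\{U(t)-U(\sigma)-(t-\sigma)\},\qquad y(t)=\Lambda\max_{\sigma\le t}x(\sigma)e^{\Lambda(t-\sigma)}.$$
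Here $x$ is the length of a point queue of capacity 1, and $\Lambda\ge1$ is a large constant.

**Proposition 5.1** *These links satisfy (A1)–(A4). For large $\Lambda$, every equilibrium for every release schedule has total delay at least $(n-2)/12$ times the optimum. This remains true with ratchets.*

PROOF: The function $y$ is nondecreasing, and $t+x(t)$ increases at least as much as $U$ on every interval. This gives FIFO and capacity 1. The remaining conditions are clear from the formulas. Sending flow into every link at rate 1 for one time unit delivers everyone by time 3, so the optimum is at most $3n$.

Call a link *broken* once $x+y$ has reached $1/n$. At that moment $y\ge1/(2n)$, since $y\ge x$. Let $C=n/2-1$ and $\varepsilon=\log(2nC)/\Lambda$. From time $\varepsilon$ after breaking onward, the link has $y\ge C$.

Let $t_j$ be the first time at which links $1,\dots,j$ are all broken, or $C$ if this is smaller, and let $t_0=0$. Link $j$ is not used before $t_{j-1}$, because an unbroken link of lower index is strictly faster. So the users of link $j$ who arrive by $C$ enter during $[t_{j-1},t_j+\varepsilon]$. They find $x\le y/\Lambda\le C/\Lambda$. By the definition of $x$, their mass is at most $t_j-t_{j-1}+\varepsilon+C/\Lambda$.

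For large $\Lambda$ these bounds sum to at most $C+1=n/2$. The total delay is thus at least $Cn/2$, and the ratio is at least $C/6$. ■

**Makespan with Many Sources** Theorem 4.5 bounds the makespan, but Theorem 4.7(b) bounds only the total delay. This difference is unavoidable.

Take sources $s_1,\dots,s_k$ with demands $q_j=(4k)^{k-j}$, nodes $x_1,\dots,x_k$, and one sink. All links are point queues, of three kinds:

- a link $b_j$ from $x_j$ to the sink, with free-flow time 1 and capacity $q_j$;
- a link $(s_j,x_j)$, with free-flow time 4 and capacity $Q$;
- for $i<j$, a link $(s_i,x_j)$, with free-flow time 1 and capacity $Q$.

The delay on a link of the third kind never exceeds 2.

**Proposition 5.2** *In this network the optimal makespan is at most 6. Without ratchets, every equilibrium for every release schedule has makespan at least $\sqrt k-1$.*

PROOF: Call a user of commodity $j$ *direct* if it uses $b_j$. If all users are direct, and commodity $j$ is released at rate $q_j$, then everyone arrives by time 6.

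Consider an equilibrium with makespan $C\le\sqrt k$. The links $b_l$ with $l>j$ carry at most $Cq_j/(4k-1)\le q_j/2$ in total. So at least half of commodity $j$ is direct.

Divide the release times into at most $C/2+1$ windows of length 2. Let $i<j$, and take a user of $i$ and a direct user of $j$ from the same window. The first could reach $x_j$ no later than the second. By FIFO and the equilibrium condition, it arrives at the sink no later than the second.

Within one window, the direct users of different commodities therefore arrive in non-overlapping subintervals of $[0,C]$. A mass $\mu$ of direct users of $j$ needs an interval of length at least $\mu/q_j$. Summing over commodities and windows gives $k/2\le C(C/2+1)$, and so $C\ge\sqrt k-1$. ■

## 6 Conclusion and Extensions

The large price of anarchy in [1] comes from the planner's ability to stagger the flow. On monotone FIFO links, fixed pacing rules recover this advantage up to a constant factor in total delay, while users keep their free choice of route.

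The results extend in two directions. First, commodities may appear at different times and join the first round that starts after they appear. The objective is still the sum of arrival times, measured from time 0. Round $j\ge1$ starts no earlier than $\Theta_{j-1}\ge\alpha\Theta_j$, and no plan delivers anything by $\alpha\Theta_0$. So commodities that miss round $j$ are counted in full by $W^*(\alpha\Theta_j)$. Inequality (10), and with it Theorem 4.7, still holds.

Second, (A5) is sufficient but not necessary. In Appendix B we treat the link-delay model of Friesz et al. [15] directly. For it, Theorems 4.5 and 4.7(b) hold with one more factor of $e/(e-1)$.

Several questions remain. We do not know whether release times alone can give a constant factor for arbitrary sources and sinks. We have not optimized the constants in Theorem 4.7, nor shown that $e/(e-1)$ is the best factor over all release rules. Finally, our gate uses the travel time that a user will experience. It would be valuable to obtain the same guarantees from travel times that have already been observed.

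## Appendix

### A Existence of Gated Equilibria

We use Ky Fan's inequality [12] in the following form. Let $\mathcal H$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\varphi(h,h')$ be continuous in $h$ and affine in $h'$, with $\varphi(h,h)=0$. Then some $h\in\mathcal H$ satisfies $\varphi(h,h')\le0$ for all $h'\in\mathcal H$.

PROOF OF THEOREM 4.1: Let $\mathcal H$ be the set of nonnegative path rates on $[0,D]$ with $\sum_{P\in\mathcal P_i}h_P\le R$ for all $i$. In the weak $L^2$ topology, this convex set is compact and metrizable. Convergence in it is equivalent to uniform convergence of the cumulative flows.

*Path rates determine the flow.* Let $F_{P,j}$ be the cumulative flow of path $P$ into its $j$th link $a$. Then $F_{P,1}$ is given by $h_P$, and
$$F_{P,j+1}(T_a(t))=F_{P,j}(t), \tag{12}$$
where $T_a$ is determined by the total inflow of $a$. By (A1), the flows up to time $t$ determine the flows up to $t+\min_a\tau_a$. So (12) has a unique solution.

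Every $F_{P,j}$ is Lipschitz with constant $\max(R,\max_a\nu_a)$. Indeed, a link without a ratchet has outflow at most $\nu_a$, and a link with a ratchet does not shrink distances in time.

*Arrival times are continuous in $h$.* Let $h^n\to h$. Every subsequence has a further subsequence along which all $F^n_{P,j}$ converge locally uniformly. By (A1) and (A3), the exit times converge pointwise to those of the limiting inflows. They are monotone and have a continuous limit, so they converge locally uniformly. The same is then true with ratchets.

Thus (12) passes to the limit, and by uniqueness the limit is the flow of $h$. Consequently $\ell_P[h^n]\to\ell_P[h]$ uniformly on $[0,D]$.

*Limited supply.* Let $\hat h$ be obtained from $h$ by stopping each commodity when its available mass runs out, or at $D$ if it never does. This map is continuous. To see this, let $h^n\to h$, and pass to a subsequence along which the stopping times of commodity $i$ converge. Under $h$, the mass of $i$ released by the limiting time equals the mass released by its own stopping time. So $h$ sends none of commodity $i$ between these two times, and the cumulative flows of $\hat h^n$ converge to those of $\hat h$.

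*The fixed point.* Define
$$\varphi(h,h')=\sum_P\int_0^D\big(\ell_P[\hat h](\theta)-e\theta\big)\big(h_P(\theta)-h'_P(\theta)\big)\,d\theta .$$
It is continuous in $h$, since the first factor converges uniformly and the second weakly. Let $h$ be given by Ky Fan's inequality. For almost every $\theta$, the vector $h(\theta)$ then minimizes $\sum_P(\ell_P[\hat h](\theta)-e\theta)x_P$ over all $x\ge0$ with $\sum_{P\in\mathcal P_i}x_P\le R$ for every $i$.

So $h_P(\theta)>0$ only if $\ell_P(\theta)=\ell_i(\theta)\le e\theta$, and commodity $i$ has total rate $R$ whenever $\ell_i(\theta)<e\theta$. Therefore $\hat h$ satisfies (G1) and (G2). ■

This proof uses only (A1)–(A3).

### B The Link-Delay Model

In the model of [15], the delay is affine in the volume on the link:
$$d(t)=\tau+\frac{U(t)-V(t)}{\nu},\qquad\tau>0.$$

**Proposition B.1** *If some or all links follow this model, and the others are monotone FIFO links, then gated equilibria exist. Theorems 4.5 and 4.7(b) hold with their factors multiplied by $e/(e-1)$.*

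PROOF: Consider such a link, and let $w=1-v/\nu$. Then $T'=w+u/\nu$, and (1) gives $w(T(t))\,T'(t)=w(t)$. By induction over time steps of length $\tau$, the function $w$ is bounded away from zero on bounded intervals, $T$ is locally bi-Lipschitz, and $T$ and $V$ depend continuously on $U$. So (A1)–(A3) hold, and Appendix A applies.

An empty link has no memory, which gives Lemma 3.1(b). Within an interval of length $d$, at most $\nu(d-\tau)^+$ flow can both enter and leave. We take this as $K(d)$.

We now prove a substitute for Lemma 3.2. Let $\Phi(t)=\int_t^{T(t)}w\log w$. The identity above gives $\Phi'=-w\log T'$, and hence
$$\frac u\nu\log T'=T'\log T'+\Phi'\ge d'+\Phi'.$$
Let $u$ vanish after $t$, and write $d=d(t)$. Integrating gives $S[u]/\nu\ge d-\tau+\Phi(t)$. Since $\int_t^{T(t)}w=\tau$, Jensen's inequality gives $\Phi(t)\ge-\tau\log(d/\tau)$. Using $\log y\le\min(y-1,\,y/e)$, we obtain
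$$S[u]\ge\nu\big((1-1/e)d-\tau\big)^+=K\big((1-1/e)\,d\big).$$
Monotone FIFO links satisfy this bound too, by Lemma 3.2.

Inequality (8) therefore holds with each label $\pi_x$ in its leftmost sum replaced by $\theta+(1-1/e)(\pi_x-\theta)$. Using the new labels in the last step of that proof gives Lemma 4.4 with $(1-1/e)(e-1)\theta$ in place of $(e-1)\theta$. The proofs of Theorems 4.5 and 4.7(b) then apply with this change. ■
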